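# A Short Proof That Most General Constrained Rewriting with Left-Linear, Left-Value-Free Rules Commutes with Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Logically constrained term rewriting combines rewrite rules with constraints over built-in data. Takahata, Schöpf, Nishida and Aoto introduced most general rewriting of existentially constrained terms. Their main theorem says that, on satisfiable terms and for left-linear, left-value-free rules, this rewriting commutes with equivalence. Their argument passes through pattern-general terms and syntactic characterizations of equivalence. We derive the theorem from the definitions in two short lemmas: once such a rule and a position are fixed, the set of instances of a constrained term determines both whether a step exists and the instances of its result. The argument also gives commutation for arbitrary rules, provided that syntactic matching is replaced by matching modulo the constraint.

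## 1 Introduction

Logically constrained term rewrite systems (LCTRSs) [7] extend term rewriting with data from a background theory, such as the integers. Methods for their analysis, including rewriting induction [3] and confluence criteria [10], rewrite *constrained terms*. A constrained term stands for a set of ordinary terms, its instances. Two constrained terms are *equivalent*, written $\sim$, if they have the same instances.

The original notion of constrained rewriting permits an equivalence transformation before and after each step, which leaves an implementation with a large search space. Takahata, Schöpf, Nishida and Aoto [12] addressed this with *most general* rewrite steps on existentially constrained terms. Their main result [12, Theorem 8.7] states that, for a left-linear rule $\rho$ with no values in its left-hand side and for satisfiable $S$ and $T$,

$$S' \leftarrow_\rho S \sim T \quad\text{implies}\quad S' \sim T' \leftarrow_\rho T \ \text{ for some } T'.$$

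With such rules, all equivalence transformations can therefore be moved to the end of a rewrite sequence.

The proof in [12] compares $S$ and $T$ syntactically. This takes work, because equivalent terms may differ in their values, their repeated variables and their quantifiers. The next example suggests that the comparison can be avoided.

**Example 1.1.** Over the integers, take the rule $\mathsf f(x',y') \to \mathsf g(z')\ [z' = x'+y']$. Leaving out the declarations of logical variables, we have the most general steps

$$\begin{aligned}
\mathsf f(x,x)\ [x>0] \ &\to\ \mathsf g(z')\ [\exists x.\ x>0 \land z'=x+x],\\
\mathsf f(x,y)\ [x=y \land y\ge 1] \ &\to\ \mathsf g(z')\ [\exists x,y.\ x=y \land y \ge 1 \land z'=x+y].
\end{aligned}$$

Both sources have the instances $\mathsf f(n,n)$ with $n \ge 1$. The rule rewrites $\mathsf f(n,n)$ to $\mathsf g(2n)$, and these results are exactly the instances of either reduct.

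In this paper we turn this observation into a proof of the full theorem. We show that a most general step acts on instances by ordinary rewriting (Lemma 3.1). Conversely, a left-linear, left-value-free rule that applies at a fixed position to all instances of a satisfiable constrained term applies to the constrained term itself (Lemma 3.2). Commutation follows at once.

The proof uses only definitions from [11, 12]. It needs no pattern-general form, no syntactic characterization of equivalence, and no correspondence between the variables of $S$ and those of $T$. Describing constrained rewriting through instances is an established idea [3, 7, 9], developed for most general steps by Aoto, Nishida and Schöpf [1]. Our contribution is the short route from this viewpoint to commutation.

Section 2 collects the definitions. We prove the two lemmas in Section 3 and the theorem in Section 4. Section 5, which the main proof does not need, treats arbitrary rules under a relaxed notion of matching. Section 6 compares our proof with earlier work, and Section 7 concludes.

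## 2 Preliminaries

We use standard notation for terms, positions and substitutions [2], and the setting of [11, 12]. The composition $\gamma\sigma$ applies $\gamma$ first.

*Values and Constraints.* We fix a many-sorted signature whose *theory* sorts and symbols are interpreted in a fixed model with non-empty carriers. The elements of the model are present in the signature as constants, called *values*, and form the set $\mathsf{Val}$. A *theory variable* is a variable of a theory sort. A *constraint* is a Boolean term built from theory symbols and theory variables, and $\vDash$ denotes validity in the model. A substitution $\sigma$ is *$W$-valued* if $\sigma(W) \subseteq \mathsf{Val}$. Since all elements of the model are values, a formula is valid exactly when every substitution of values for its free variables makes it true.

*Existentially Constrained Terms and Their Instances.* An *existentially constrained term* has the form

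$$S = \Pi X.\ s\ [\exists \vec x.\ \varphi],$$

where $s$ is a term, $\varphi$ is a constraint, $\{\vec x\} = \mathsf{Var}(\varphi)\setminus \mathsf{Var}(s)$, and $X$ is a set of theory variables with $\mathsf{Var}(\varphi)\cap \mathsf{Var}(s) \subseteq X \subseteq \mathsf{Var}(s)$. Its set of *instances* is

$$\mathsf{Inst}(S) = \{\, s\sigma \mid \sigma \text{ is $X$-valued and } \vDash (\exists \vec x.\ \varphi)\sigma \,\}.$$

We call $S$ *satisfiable* if $\exists\vec x.\ \varphi$ is satisfiable, that is, if $\mathsf{Inst}(S) \neq \varnothing$. *Equivalence* $S \sim T$ means $\mathsf{Inst}(S) = \mathsf{Inst}(T)$.

The quantifier can be absorbed into the substitution. If $W$ is a finite set of theory variables with $\mathsf{Var}(\varphi) \subseteq W$ and $W \cap \mathsf{Var}(s) = X$, then

$$\mathsf{Inst}(S) = \{\, s\sigma \mid \sigma \text{ is $W$-valued and } \vDash \varphi\sigma \,\}. \tag{1}$$

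For $\supseteq$, the values $\vec x\sigma$ witness the quantifier. For $\subseteq$, redefine $\sigma$ by witnesses on $\vec x$ and by arbitrary values on the rest of $W \setminus X$. None of these variables occurs in $s$, so $s\sigma$ is unchanged.

*Rules and Ordinary Steps.* A *constrained rule* has the form $\rho\colon \Pi Z.\ \ell \to r\ [\pi]$, where $\ell$ and $r$ are terms of the same sort, $\pi$ is a constraint, and $Z$ is a set of theory variables with

$$\mathsf{ExVar}(\rho) \cup \mathsf{Var}(\pi) \subseteq Z \subseteq \mathsf{Var}(\rho).$$

Here $\mathsf{ExVar}(\rho) = \mathsf{Var}(r)\setminus\mathsf{Var}(\ell)$ and $\mathsf{Var}(\rho) = \mathsf{Var}(\ell,r,\pi)$. The rule is *left-linear* if no variable occurs twice in $\ell$, and *left-value-free* if no value occurs in $\ell$. (In [12], the second notion includes the first.)

For ordinary terms we write $u \to^p_\rho v$ if

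$$u|_p = \ell\theta \quad\text{and}\quad v = u[r\theta]_p \quad\text{for some $Z$-valued $\theta$ with } \vDash \pi\theta .$$

In this case $u$ is *$\rho$-reducible at $p$*. Renaming the variables of $\rho$ does not change this relation.

*Most General Steps.* Let $S = \Pi X.\ s\ [\exists\vec x.\ \varphi]$ be satisfiable, and let $\rho\colon \Pi Z.\ \ell\to r\ [\pi]$ be a left-linear rule that shares no variable with $s$ or $\varphi$. Suppose that a position $p \in \mathsf{Pos}(s)$ and a substitution $\gamma$ satisfy:

- **(R1)** $\mathsf{Dom}(\gamma) = \mathsf{Var}(\ell)$;
- **(R2)** $s|_p = \ell\gamma$;
- **(R3)** $x\gamma \in \mathsf{Val}\cup X$ for all $x \in \mathsf{Var}(\ell)\cap Z$;
- **(R4)** $\vDash (\exists \vec x.\ \varphi) \Rightarrow (\exists\vec z.\ \pi\gamma)$, where $\{\vec z\} = \mathsf{Var}(\pi)\setminus\mathsf{Var}(\ell)$.

Then there is a *most general step* $S \to^p_\rho \Pi Y.\ t\ [\exists\vec y.\ \psi]$ [12, Definitions 3.3 and 3.5], where

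$$t = s[r\gamma]_p,\qquad \psi = \varphi\land\pi\gamma,\qquad Y = \mathsf{ExVar}(\rho)\cup(X\cap\mathsf{Var}(t)),$$

and $\{\vec y\} = \mathsf{Var}(\psi)\setminus\mathsf{Var}(t)$. We omit $p$ when it is irrelevant, and write $\to_{\mathcal R}$ for a step by some rule in a set $\mathcal R$.

We make two conventions of [12] explicit. First, the sets $X$ and $Z$ consist of theory variables, as they must if they are to be instantiated by values. Second, a step by $\rho$ may use any renamed variant of $\rho$ that shares no variable with the constrained term being rewritten.

## 3 Most General Rewrite Steps and Instances

This section relates most general steps to ordinary steps in both directions. We begin with the effect of a given step, for which the shape of $\ell$ plays no role.

**Lemma 3.1 (Instances of Reducts).** *If $S \to^p_\rho S'$, then*

1. *every instance of $S$ is $\rho$-reducible at $p$, and*
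2. $\mathsf{Inst}(S') = \{\, v \mid u \to^p_\rho v \text{ for some } u \in \mathsf{Inst}(S) \,\}$.

*Proof.* We use the notation from the definition of the step, and put

$$E = \mathsf{Var}(\rho)\setminus\mathsf{Var}(\ell) = Z \setminus \mathsf{Var}(\ell), \qquad W = X\cup\mathsf{Var}(\varphi)\cup E.$$

The variables in $E$ occur in neither $s$ nor $\varphi$, so $W\cap\mathsf{Var}(s) = X$. They are fixed by $\gamma$, so (R3) gives $\gamma(Z) \subseteq \mathsf{Val}\cup W$, and hence $\mathsf{Var}(\psi)\subseteq W$. From $\mathsf{Var}(\ell\gamma)\subseteq\mathsf{Var}(s)$ we get $\mathsf{ExVar}(\rho)\subseteq\mathsf{Var}(t)\subseteq\mathsf{ExVar}(\rho)\cup\mathsf{Var}(s)$, and hence $W\cap\mathsf{Var}(t) = Y$. Thus $S'$ is an existentially constrained term, and (1) applies to both $S$ and $S'$ with the same set $W$.

An instance of $S'$ is therefore a term $t\sigma$ with $\sigma$ $W$-valued, $\vDash\varphi\sigma$ and $\vDash\pi\gamma\sigma$. For every such $\sigma$, the substitution $\gamma\sigma$ is $Z$-valued, and so

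$$\mathsf{Inst}(S)\ \ni\ s\sigma = (s\sigma)[\ell\gamma\sigma]_p\ \to^p_\rho\ (s\sigma)[r\gamma\sigma]_p = t\sigma. \tag{2}$$

This proves $\subseteq$ in item 2.

Now let $u = s\sigma$ be an instance of $S$, with $\sigma$ $W$-valued and $\vDash\varphi\sigma$. We may change the values of $\sigma$ on $E$ without affecting $s\sigma$ or $\varphi\sigma$. By (R4) and $\{\vec z\}\subseteq E$, we can choose them so that $\vDash\pi\gamma\sigma$. Then (2) proves item 1.

Finally, if $u\to^p_\rho v$ by a substitution $\theta$, choose instead $\sigma = \theta$ on $E$. Then $\gamma\sigma$ and $\theta$ agree on $E$. They also agree on $\mathsf{Var}(\ell)$, because $\ell\gamma\sigma = u|_p = \ell\theta$. Hence $\pi\gamma\sigma = \pi\theta$ is true and $v = u[r\theta]_p = t\sigma \in \mathsf{Inst}(S')$. This proves $\supseteq$ in item 2. ∎

The second lemma is a converse of item 1. Its idea is that substituting values for variables changes only the leaves of a term, so the matching substitution can be read off before instantiation.

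**Lemma 3.2 (Lifting of Redexes).** *Let $\rho$ be a left-linear, left-value-free rule and $S$ a satisfiable existentially constrained term. If every instance of $S$ is $\rho$-reducible at $p$, then $S\to^p_\rho S'$ for some $S'$.*

*Proof.* Let $S = \Pi X.\ s\ [\exists\vec x.\ \varphi]$, and let $\Pi Z.\ \ell\to r\ [\pi]$ be any variant of $\rho$ that shares no variable with $S$. Let $\Delta$ be the set of $X$-valued substitutions $\sigma$ with $\mathsf{Dom}(\sigma) = X$ and $\vDash(\exists\vec x.\ \varphi)\sigma$. It is non-empty because $S$ is satisfiable. By assumption, for each $\sigma\in\Delta$ there is a $Z$-valued $\theta_\sigma$ with $(s\sigma)|_p = \ell\theta_\sigma$ and $\vDash\pi\theta_\sigma$.

A substitution $\sigma\in\Delta$ only turns some variable leaves of $s$ into values. Hence $\mathsf{Pos}(s) = \mathsf{Pos}(s\sigma)$, and this set contains $pq$ for every $q\in\mathsf{Pos}(\ell)$. For each $x\in\mathsf{Var}(\ell)$, pick a position $q$ of $x$ in $\ell$ and put $x\gamma = s|_{pq}$. Let $\gamma$ fix all other variables. Then $\gamma$ does not depend on $\sigma$, and

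$$x\gamma\sigma = (s\sigma)|_{pq} = x\theta_\sigma \qquad\text{for all } x\in\mathsf{Var}(\ell) \text{ and } \sigma\in\Delta. \tag{3}$$

In particular, $\gamma$ preserves sorts. We check the four conditions, leaving (R2) until last.

(R1) holds because no variable of $\ell$ occurs in $s$.

For (R3), let $x\in\mathsf{Var}(\ell)\cap Z$ and $\sigma \in \Delta$. By (3), $x\gamma\sigma$ is a value. So $x\gamma$ is a value or a variable in $\mathsf{Dom}(\sigma) = X$.

For (R4), the free variables of both sides lie in $X$, using (R3) for the right side. It therefore suffices to show $\vDash(\exists\vec z.\ \pi\gamma)\sigma$ for each $\sigma\in\Delta$. By (3), substituting the values $\vec z\theta_\sigma$ for $\vec z$ turns $\pi\gamma\sigma$ into the true constraint $\pi\theta_\sigma$.

For (R2), fix $\sigma\in\Delta$. If $\ell$ has a function symbol $f$ at $q$, then $s\sigma$ has $f$ at $pq$. As $f$ is not a value, it was not introduced by $\sigma$, so $s$ has $f$ at $pq$ too. If $\ell$ has a variable $x$ at $q$, then by linearity $q$ is the position picked for $x$, so $s|_{pq} = x\gamma$. Hence $s|_p = \ell\gamma$. ∎

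## 4 Commutation of Rewrite Steps and Equivalence

The two lemmas give [12, Theorem 8.7], with both steps at the same position.

**Theorem 4.1 (Commutation for Left-Linear, Left-Value-Free Rules).** *Let $\rho$ be a left-linear, left-value-free rule, and let $S$ and $T$ be satisfiable existentially constrained terms. If $S\to^p_\rho S'$ and $S\sim T$, then $T\to^p_\rho T'$ and $S'\sim T'$ for some $T'$.*

*Proof.* By Lemma 3.1, every term in $\mathsf{Inst}(T) = \mathsf{Inst}(S)$ is $\rho$-reducible at $p$. So Lemma 3.2 gives a step $T\to^p_\rho T'$. Applying Lemma 3.1 to both steps yields

$$\mathsf{Inst}(S') = \{\, v \mid u\to^p_\rho v \text{ for some } u\in\mathsf{Inst}(S) = \mathsf{Inst}(T) \,\} = \mathsf{Inst}(T'). \qquad ∎$$

As in [12, Corollary 8.8], repeated application postpones all equivalence transformations.

**Corollary 4.2 (Postponement of Equivalence).** *Let $\mathcal R$ be a set of left-linear, left-value-free rules, and let $n \ge 0$. If $S\ (\sim\cdot\to_{\mathcal R})^n\cdot\sim\ T$, then $S\to^n_{\mathcal R}\cdot\sim T$.*

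*Proof.* We use induction on $n$, the case $n=0$ being immediate. Suppose that $S\ (\sim\cdot\to_{\mathcal R})^n\cdot\sim\ U\to_{\mathcal R}U'\sim T$. By the induction hypothesis, $S\to^n_{\mathcal R}V\sim U$ for some $V$. Since $U$ is the source of a step, it is satisfiable, and so is $V$. Theorem 4.1 gives $V\to_{\mathcal R}V'\sim U'\sim T$. ∎

**Remark 4.3.** Three other results of [12] follow as well.

- Reducts are satisfiable [12, Theorem 3.10], by the two items of Lemma 3.1.
- Reducts of one term by variants of one rule at one position are equivalent [12, Theorem 6.1], by item 2 of Lemma 3.1.
- Commutation holds for left-linear rules on satisfiable pattern-general terms [12, Theorem 6.2]. The term part of a pattern-general term contains no values. Any rule that rewrites it is therefore left-value-free by (R2), and Theorem 4.1 applies.

## 5 Arbitrary Rules via Matching Modulo the Constraint

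Our proof uses linearity and value-freeness only to verify (R2) in Lemma 3.2. With syntactic matching, neither hypothesis can be dropped.

**Example 5.1.** The terms $\Pi\varnothing.\ \mathsf f(0)\ [\mathsf{true}]$ and $\Pi\{x\}.\ \mathsf f(x)\ [x=0]$ are equivalent, but the left-hand side $\mathsf f(0)$ matches only the first (cf. [12, Example 7.1]). Similarly, let $\mathsf c$ map integers to a non-theory sort, and let $w$ be a variable of that sort. Then

$$\Pi\{x\}.\ \mathsf h(\mathsf c(x),\mathsf c(x))\ [\mathsf{true}]\ \sim\ \Pi\{x,y\}.\ \mathsf h(\mathsf c(x),\mathsf c(y))\ [x=y],$$

but the left-hand side $\mathsf h(w,w)$ again matches only the first.

Non-left-linear rules are left as future work in [12], where it is noted that they require an extended matching mechanism. The proofs in Section 3 show which extension is enough.

**Definition 5.2 (Steps Modulo the Constraint).** For an arbitrary constrained rule $\rho$, define $S\hookrightarrow^p_\rho S'$ in the same way as $S\to^p_\rho S'$, with (R2) replaced by

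- **(R2′)** $\mathsf{Var}(\ell\gamma)\subseteq\mathsf{Var}(s)$, and $(s|_p)\sigma = \ell\gamma\sigma$ for every $X$-valued $\sigma$ with $\vDash(\exists\vec x.\ \varphi)\sigma$.

**Theorem 5.3 (Commutation for Steps Modulo the Constraint).** *Let $\rho$ be any constrained rule, and let $S$ and $T$ be satisfiable existentially constrained terms. If $S\hookrightarrow^p_\rho S'$ and $S\sim T$, then $T\hookrightarrow^p_\rho T'$ and $S'\sim T'$ for some $T'$.*

*Proof.* The proof of Lemma 3.1 uses only two consequences of (R2): that $\mathsf{Var}(\ell\gamma)\subseteq\mathsf{Var}(s)$, and that $(s\sigma)|_p = \ell\gamma\sigma$ for $W$-valued $\sigma$ with $\vDash\varphi\sigma$. Both follow from (R2′), so that lemma holds for $\hookrightarrow$.

In the proof of Lemma 3.2, everything before the last paragraph holds for any rule. We replace that paragraph by a proof of (R2′). By construction, $\mathsf{Var}(\ell\gamma)\subseteq\mathsf{Var}(s)$. Let $\sigma$ be $X$-valued with $\vDash(\exists\vec x.\ \varphi)\sigma$, and put $\sigma_0 = \sigma|_X\in\Delta$. By (3), $\ell\gamma\sigma_0 = \ell\theta_{\sigma_0} = (s|_p)\sigma_0$. Applying $\sigma$ and using $\sigma_0\sigma = \sigma$ gives $\ell\gamma\sigma = (s|_p)\sigma$. So Lemma 3.2 holds for $\hookrightarrow$ and arbitrary rules.

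The proof of Theorem 4.1 now applies unchanged. ∎

## 6 Related Work

The proof of Theorem 4.1 by Takahata et al. [12] first establishes commutation for pattern-general terms, using two syntactic characterizations of equivalence from [11]. It then transfers a step from $S$ to the pattern-general form $\mathrm{PG}(S)$, using a translation of terms and substitutions and a further criterion for equivalence. Altogether it draws on Theorem 6.2 and eight lemmas of [12] (3.8, 3.9, 8.2–8.6 and A.1), besides the results of [11]. Lemmas 3.1 and 3.2 above replace all of these. Moreover, the proof in the July 2025 version of [12] ends with a step from $\mathrm{PG}(T)$ and does not carry out the passage back to $T$. Lemma 3.2 constructs the step from $T$ itself.

Nishida, Nishie and Kojima [8, Theorem 3.2] state a related result for constrained terms without quantifiers, which restricts the equivalence transformation needed before a step. Their proof also begins by passing to an equivalent term that is value-free and linear in its logical variables. They require left-linearity only for theory variables. Example 5.1 shows that this weaker hypothesis would not suffice for Theorem 4.1.

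The work closest to ours in method is that of Aoto, Nishida and Schöpf [1]. They express equivalence as equality of instance sets [1, Lemma 4.4]. They characterize most general and partial steps first through these sets and then through an additional value interpretation, and they recall commutation as a result of [12]. Lemmas 3.1 and 3.2 are characterizations of the same kind, and we claim no priority for either statement on its own. We are not aware of an earlier derivation of commutation from them. Our proofs need neither value interpretations nor a translation of constrained rules into unconstrained ones.

Several underlying ideas are older. The correspondence between constrained steps and steps on instances goes back to the original work on LCTRSs [3, 7], and left-value-free rules appear in [6]. Lemma 3.2 is in the spirit of Hullot's lifting lemma for narrowing [4]. Rewriting modulo SMT [9] likewise uses the fact that matching suffices once built-in subterms have been abstracted from left-hand sides.

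Condition (R2′) also has precedents. As reported in [12], the tool Crisys [5] lets a value match a logical variable when the constraint forces the two to be equal. Equality of two terms under all solutions of a constraint is the notion of triviality used in confluence analysis [10].

## 7 Conclusion

For a left-linear, left-value-free rule and a fixed position, a satisfiable existentially constrained term admits a most general step exactly when all of its instances admit an ordinary step there. The instances of the reduct are the results of those ordinary steps. Both facts depend only on the set of instances, which proves commutation with equivalence. The restrictions on the rule serve only to make matching syntactic, and they can be removed when matching is performed modulo the constraint.
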